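# Online Bandit Learning against an Adversary with Selective Memory: from Windows to Arbitrary Memory Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy regret measures how well an online algorithm learns when its adversary reacts to its actions. It is linear if the adversary remembers everything, and of order $T^{2/3}$ if he remembers the last few actions. We study adversaries that remember an arbitrary prescribed set of past actions on each round. For the $k$-armed bandit problem, we determine the minimax policy regret, up to logarithmic factors, for every choice of these sets, provided that their sizes are bounded. The rate is the sum of two combinatorial quantities. One measures how many losses are pending at the same time, and the other measures the cost of isolating a single round. Our lower bound extends the multi-scale random walk from the time line to an arbitrary graph. Our upper bound improves polynomially on the mini-batching bound and holds for sets of any size. We apply the result to seasonal effects, returning users, and periodic inspections.

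## 1. Introduction

In the $k$-armed bandit game, a player chooses an action $X_t\in[k]=\{1,\ldots,k\}$ on each of $T$ rounds. An adaptive adversary fixes loss functions $f_t:[k]^t\to[0,1]$ before the game starts. On round $t$ the player suffers $f_t(X_1,\ldots,X_t)$ and sees only this number. Arora, Dekel, and Tewari (2012) proposed to evaluate the player by his *policy regret*,

$$\mathbb E\Big[\sum_{t=1}^T f_t(X_1,\ldots,X_t)\Big]-\min_{y\in[k]}\sum_{t=1}^T f_t(y,\ldots,y).$$

They showed that an unrestricted adversary can make it linear in $T$. They also showed that if $f_t$ depends only on a window of the last $m+1$ actions, then mini-batching guarantees $\tilde O((km)^{1/3}T^{2/3})$.

These results leave open which adaptive adversaries one can learn against, and how quickly. A window ties together two different things: how much the adversary remembers, and for how long. A market may react to today's price, yesterday's price, and the price a year ago. A customer may remember only her own previous visit, while thousands of other customers are served in between. These adversaries remember two or three actions, yet they fit only in a very long window.

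We therefore define a *memory pattern* to be any sequence $N=(N_1,\ldots,N_T)$ of nonempty sets $N_t\subseteq[t]$. An adversary *respects* $N$ if each $f_t(x_1,\ldots,x_t)$ depends only on $(x_s)_{s\in N_t}$. The *width* of the pattern is $w=\max_t|N_t|$. The player knows $N$, and $R^*(N)$ denotes the smallest policy regret that he can guarantee against all adversaries that respect it. Oblivious adversaries, windows, fixed delays, and unrestricted adversaries are all special cases.

We define two combinatorial quantities, the *overlap* $\Lambda$ and the *isolation cost* $\Xi$, and prove that

$$R^*(N)=\tilde\Theta(\Lambda+\Xi)$$

for every pattern of bounded (or polylogarithmic) width. There is no restriction on how old the remembered actions are, or on how many losses one action affects. For general width, our bounds differ by a factor of $w^{1/3}$, apart from logarithms.

The formula separates adversaries that look alike through a window. Remembering the actions at lags $0$, $1$, and $d$ costs $\sqrt{dT}+k^{1/3}T^{2/3}$, so the long lag is free up to $d=T^{1/3}$. Remembering the actions on the last two multiples of $d$ costs the full $(kd)^{1/3}T^{2/3}$.

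Our upper bound uses the minimax theorem. It shows that a good player exists, but does not give an efficient one.

### 1.1. Related Work

Arora et al. (2012) asked for lower bounds on policy regret, and whether mini-batching is necessary. Following Cesa-Bianchi et al. (2013), Dekel et al. (2014) proved that switching costs force a regret of $\tilde\Omega(k^{1/3}T^{2/3})$, which settles the case of windows. Gan (2026) found the exact logarithmic factor for switching costs; our bounds are not that precise. The proof of Dekel et al. hides the best action behind Gaussian noise indexed by a binary tree over the time line. We borrow this idea. To handle an arbitrary pattern, we replace the binary tree by the decomposition of Räcke (2002), and we spread both signal and noise according to maximum flows.

A fixed feedback delay $d$ corresponds to $N_t=\{t-d\}$, where the rate is $\tilde\Theta(\sqrt{(k+d)T})$ (Cesa-Bianchi et al., 2016). Graphs also appear in work on switching costs with side observations (Arora et al., 2019; Cesa-Bianchi et al., 2026). There the vertices are actions, whereas ours are rounds.

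Experiments under network interference raise similar combinatorial questions. Ugander et al. (2013) assign treatments to clusters, Kandiros et al. (2024) resolve conflicting measurements by a priority order, and Kandiros et al. (2026) bound the minimax estimation error. Our player also uses clusters and priorities. However, he must act sequentially and pay for every measurement.

Our upper bound builds on the information-theoretic analysis of Thompson sampling (Russo & Van Roy, 2016), which Bubeck et al. (2015) combined with the minimax theorem. Reusing one random perturbation to avoid switches goes back to Kalai & Vempala (2005). Dividing data into layers to preserve independence resembles a device of Auer (2002).

## 2. Minimax Policy Regret

Throughout, $k,T\ge2$ and $L=\ln(kT)$.

The *span* of round $t$ is the interval $I_t=\{\min N_t,\ldots,t\}$. A set of rounds is *concurrent* if their spans have a common element. The **overlap** is

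$$\Lambda=\max_{\mathcal K}\Big(\sum_{K\in\mathcal K}|K|^2\Big)^{1/2},$$

where $\mathcal K$ ranges over the partitions of $[T]$ into concurrent sets. The partition into singletons shows that $\Lambda\ge\sqrt T$.

A set $C\subseteq[T]$ *splits* round $t$ if $N_t$ meets both $C$ and its complement. Let $\partial(C)$ be the number of rounds that $C$ splits. For $A\subseteq[T]$, let $n_A(C)$ be the number of $t\in A$ with $N_t\subseteq C$, and define

$$\kappa(A,\epsilon)=\min\big\{\partial(C)+\epsilon\, n_A(C)\;:\;n_A(C)\ge1\big\}.$$

The **isolation cost** is

$$\Xi=\sup_{\emptyset\ne A\subseteq[T],\ 0<\epsilon\le1/2}\ \min\Big\{\epsilon|A|,\ \frac{k\,\kappa(A,\epsilon)}{\epsilon^2}\Big\}.$$

To interpret this, suppose that the actions differ by $\epsilon$ on the rounds in $A$. Trying an action on the set $C$ spoils $\partial(C)$ rounds and risks $\epsilon$ on $n_A(C)$ others, so $\kappa$ is the price of one clean measurement. The player can either buy $k/\epsilon^2$ measurements or concede $\epsilon|A|$. We show that this accounting is essentially exact.

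**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that every memory pattern of width $w$ satisfies*

$$c_1\Big(\Lambda+\frac{\Xi}{w^{1/3}\ln^5T}\Big)\ \le\ R^*(N)\ \le\ c_2\big(L^3\Lambda+L^2\,\Xi\big).$$

We start with the negative half, which follows from Lemma 1 and Thm. 2.

### 2.1. The Lower Bound

**Lemma 1.** $R^*(N)\ge\Lambda/3$.

*Proof.* Take an optimal partition $\mathcal K$ and independent uniform signs $(\xi_K)_{K\in\mathcal K}$. For $t\in K$, let $f_t(x)=(1+\xi_K)/2$ if $x_{\min N_t}=1$, and $f_t(x)=(1-\xi_K)/2$ otherwise. Since $K$ is concurrent, $X_{\min N_t}$ is chosen before any loss in $K$ is observed, so it is independent of $\xi_K$. The player's expected loss is therefore $T/2$. The best constant action has loss $T/2-\frac12\big|\sum_K\xi_K|K|\big|$. By Khintchine's inequality, the expected difference is at least $\Lambda/(2\sqrt2)$. $\square$

The second term requires noise that makes every way of gathering information expensive. In an undirected graph with edge capacities, let $c(S)$ be the capacity of the edges that leave the vertex set $S$. We use the following result.

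**Räcke's theorem** (Räcke, 2002; see also Harrelson et al., 2003). *For every capacitated graph on $n$ vertices there is a rooted tree of height $h=O(\log n)$, whose leaves are the vertices, with the following property. Identify each node with the set $S$ of leaves below it, and give the edge above it capacity $c(S)$. Any demands between vertices that can be routed in the tree can be routed in the graph, once the graph's capacities are multiplied by $\alpha=O(\log^3n)$.*

A disconnected graph is handled by joining the trees of its components at a new root.

**Lemma 2.** *For every capacitated graph on $\{0\}\cup[T]$ there is a list $\mathcal S$ of subsets of $[T]$, with each element in at most $2h$ of them, such that every $C\subseteq[T]$ can be written as*

$$\mathbf 1_C=\sum_{S\in\mathcal S}\theta_S\mathbf 1_S\qquad\text{with}\qquad\sum_{S\in\mathcal S}\theta_S^2\,c(S)\le\alpha\, c(C).$$

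*Proof.* By Räcke's theorem, the maximum flow in the tree from $C$ to the other leaves is at most $\alpha c(C)$. A minimum cut therefore gives a labeling $\chi$ of the tree nodes by $\{0,1\}$ that agrees with $\mathbf 1_C$ on the leaves and whose differences $\theta_S=\chi(S)-\chi(\mathrm{parent}(S))$ satisfy the required inequality. Telescoping gives $\mathbf 1_C=\chi(\mathrm{root})+\sum_S\theta_S\mathbf 1_S$, where the sum is over non-root nodes.

At most $h$ of these sets contain the vertex $0$. Replace each of them by its complement and negate its coefficient. This changes only the additive constant, and evaluating at the vertex $0$ shows that the new constant is zero. $\square$

**Theorem 2.** $R^*(N)=\Omega\big(\Xi/(w^{1/3}\ln^5T)\big)$.

*Proof.* Fix a nonempty $A$ and $0<\epsilon_0\le1/2$, and set $\epsilon=\epsilon_0w^{-1/3}$. Consider a player whose policy regret is at most $R$ against every adversary that respects $N$. Lemma 1 gives $R\ge1/3$.

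*The graph.* Let $a_t=\min N_t$. For every round $t$, join $a_t$ to each other element of $N_t$ by an edge of capacity $1/w$. For every $t\in A$, also join $a_t$ to the vertex $0$ by an edge of capacity $\epsilon$. Parallel edges add up. Then $c(C)\ge\partial(C)/w+\epsilon n_A(C)$ for all $C\subseteq[T]$. Hence $b=\min\{c(C):C\subseteq[T],\ n_A(C)\ge1\}$ satisfies

$$b/\epsilon^2\ \ge\ w^{-1/3}\,\kappa(A,\epsilon_0)/\epsilon_0^2. \tag{1}$$

By the max-flow min-cut theorem, for each $t\in A$ there is a flow of value $b$ from $N_t$ to $0$. Let $\nu_t(s)$ be the fraction of this flow that originates at $s$. Then $\nu_t$ is a probability distribution on $N_t$, and

$$b\,\nu_t(C)\le c(C)\qquad\text{for all }C\subseteq[T]. \tag{2}$$

*The noise.* Take $\mathcal S$ from Lemma 2. A set with $c(S)=0$ has $\nu_t(S)=0$ for all $t\in A$, so we omit such sets. With independent standard Gaussians $g_t$ and $g_S$, define

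$$W_t=\sigma g_t+\sigma\sum_{S\in\mathcal S}\nu_t(S)\sqrt{\frac b{c(S)}}\;g_S\quad(t\in A),\qquad\sigma^2=\frac1{8(2h+1)\ln(2T)}.$$

By Eq. (2), the variance of $W_t$ is at most $\sigma^2(1+\sum_S\nu_t(S))\le\sigma^2(2h+1)$. Therefore $\Pr(\max_t|W_t|>1)\le(2T)^{-3}$. Let $\bar W_t$ be $W_t$ clipped to $[-1,1]$.

*The adversaries.* Given an action sequence $x$, call round $t$ *mixed* if $x$ is not constant on $N_t$. Let $D_y=\{s:x_s=y\}$, so that $D_0=\emptyset$. For $y\in\{0,2,3,\ldots,k\}$, adversary $y$ uses

$$6f_t(x)=\mathbf 1\{t\text{ mixed}\}+\mathbf 1\{t\in A\}\Big(3+\bar W_t+\epsilon\mathbf 1\{x_{a_t}\ne1\}-2\epsilon\,\nu_t(D_y)\Big).$$

These losses lie in $[0,1]$ and respect $N$. Let $U$ be the number of mixed rounds, and let $u_y$ be the number of $t\in A$ with $X_{a_t}=y$.

Against adversary $0$, six times the policy regret compared to action $1$ equals $U+\epsilon\sum_{y\ge2}u_y$. Against adversary $y\ge2$, six times the policy regret compared to action $y$ is at least $\epsilon(|A|-u_y)$. Indeed, no round contributes a negative amount, and a round $t\in A$ with $X_{a_t}\ne y$ either has $\nu_t(D_y)=0$ or is mixed and pays $1\ge2\epsilon$.

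Let $P_y$ be the law of the game against adversary $y$ when $W_t$ is left unclipped, with the player extended arbitrarily to feedback outside $[0,1]$. Removing the clipping changes the law by at most $(2T)^{-3}$ in total variation. Both quantities above lie in $[0,2T]$, so

$$\mathbb E_0\Big[U+\epsilon\sum_{y\ge2}u_y\Big]\le7R,\qquad\epsilon\,\mathbb E_y\big[|A|-u_y\big]\le7R\quad(y\ge2). \tag{3}$$

An edge leaves at most two of the sets $D_y$, so $\sum_{y\ge2}c(D_y)\le2U+\epsilon\sum_{y\ge2}u_y$. We can therefore fix $y\ge2$ with $\mathbb E_0[c(D_y)]\le14R/(k-1)\le28R/k$.

*The information.* Condition on the player's random bits. His feedback is equivalent to a sequence $(O_t)_{t\in A}$, which equals $W$ under $P_0$ and $W-\mu$ under $P_y$, where $\mu_t=2\epsilon\nu_t(D_y)$. Note that $\mu_t$ is determined by the observations before round $t$.

Let $\Sigma=\Gamma\Gamma^\top$ be the covariance of $W$, with $\Gamma$ lower triangular. Under $P_0$, the coordinates of $\Gamma^{-1}O$ are independent standard Gaussians. Under $P_y$, coordinate $t$ is shifted by $-(\Gamma^{-1}\mu)_t$, which is a function of the earlier coordinates. The chain rule, averaged over the random bits, gives

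$$\mathrm{KL}(P_0\|P_y)\le\tfrac12\,\mathbb E_0\big[\mu^\top\Sigma^{-1}\mu\big].$$

We have $\Sigma=\sigma^2I+QQ^\top$ with $Q_{t,S}=\sigma\nu_t(S)\sqrt{b/c(S)}$, and so $Q^\top\Sigma^{-1}Q\preceq I$. Applying Lemma 2 to $D_y$ gives $\mu=Qv$ with $v_S=(2\epsilon/\sigma)\theta_S\sqrt{c(S)/b}$. For every realization of the game,

$$\mu^\top\Sigma^{-1}\mu\le\|v\|^2\le\frac{4\epsilon^2\alpha\,c(D_y)}{\sigma^2b}.$$

Thus $\mathrm{KL}(P_0\|P_y)\le56\epsilon^2\alpha R/(\sigma^2kb)$.

If this bound exceeds $1/2$, then $R\ge\sigma^2kb/(112\alpha\epsilon^2)$. Otherwise, Pinsker's inequality gives $\mathbb E_y[u_y]\le\mathbb E_0[u_y]+|A|/2$, and Eq. (3) gives $R\ge\epsilon|A|/28$. Since $\alpha/\sigma^2=O(\ln^5T)$, Eq. (1) shows that in both cases

$$R=\Omega\Big(\frac{\min\{\epsilon_0|A|,\ k\kappa(A,\epsilon_0)/\epsilon_0^2\}}{w^{1/3}\ln^5T}\Big).$$

Taking the supremum over $A$ and $\epsilon_0$ completes the proof. $\square$

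### 2.2. The Upper Bound

The player may round his feedback down to a multiple of $1/T$. The rounded losses still respect $N$, and the policy regret changes by at most $1$. The rounded game is finite, so by the minimax theorem it suffices to bound the expected policy regret when $f=(f_t)$ is drawn from an arbitrary known prior. Fix such a prior. Write $\ell_t(y)=f_t(y,\ldots,y)$, and let $Y$ be the smallest minimizer of $\sum_t\ell_t(y)$.

Our player samples from posterior distributions of $Y$, and reuses his randomness so that his action rarely changes. This creates a difficulty: once an action has produced feedback, the randomness behind it is no longer independent of the posterior. We avoid the difficulty by arranging the posteriors in layers, each of which learns only from the layers below it.

A *seed* is a vector $e$ of $k$ independent standard exponential variables. For a distribution $p$ on $[k]$, the action $\mathrm{draw}(e,p)=\arg\min_ye_y/p(y)$ has law $p$. Let $M=\lceil\log_2T\rceil$. A *schedule* $V$ is a set of pairs $(t,i)$, called *probes*, with distinct rounds $t$ and with *layers* $i\in\{0,\ldots,M-1\}$.

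Fix a schedule and give each probe an independent seed. By induction on $t$, define the following for $i=0,\ldots,M$.

- $\mathcal G^i_t$ is the $\sigma$-field generated by the records of the probes $(s,i')$ with $s<t$ and $i'<i$, and $p^i_t(y)=\Pr(Y=y\mid\mathcal G^i_t)$.
- A seed $e$ is *steady at $y$* for $(t,i)$ if $\mathrm{draw}(e,p^i_s)=y$ for all $s\in I_t$.
- The *record* of a probe $(t,i)$ is $(y,\ell_t(y))$ if its seed is steady at $y$ for $(t,i)$. It is blank if there is no such $y$.

Let $\delta^i_t$ be the probability that a fresh seed is not steady at any action for $(t,i)$.

**Lemma 3.** *For every schedule and every layer $i$, we have $\sum_t\delta^i_t=O(L^2\Lambda)$.*

*Proof.* Drop the index $i$. Let $p^-(y)$ and $p^+(y)$ be the minimum and maximum of $p_s(y)$ over $s\in I_t$. A seed is steady at $y$ whenever $e_y/p^-(y)<e_z/p^+(z)$ for all $z\ne y$. Given the posteriors, this has probability at least $p^-(y)/\sum_zp^+(z)$. Since $\sum_zp^+(z)\ge1$,

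$$\delta_t\le\mathbb E\sum_y\big(p^+(y)-p^-(y)\big).$$

Suppose that $I_t\subseteq[a,a']\subseteq[1,T]$. The process $p_s(y)$ is a martingale in $[0,1]$. Integrating Doob's maximal inequality over thresholds between $1/(kT)$ and $1$ gives

$$\mathbb E\max_{a\le s\le a'}|p_s(y)-p_a(y)|\le\frac1{kT}+L\,\mathbb E|p_{a'}(y)-p_a(y)|.$$

By Pinsker's inequality, $\mathbb E\|p_{a'}-p_a\|_1\le\sqrt{2\eta}$, where $\eta=H(Y\mid\mathcal G_a)-H(Y\mid\mathcal G_{a'})$ is the drop in entropy over $[a,a']$. Hence $\delta_t\le2/T+2L\sqrt{2\eta}$.

Every span has a unique element $u$ that is divisible by the highest power of two, say $2^j$, and the span lies inside $(u-2^j,u+2^j)\cap[T]$. Let $\eta_u$ be the entropy drop over this interval, and let $K_u$ be the set of rounds whose spans select $u$. The sets $K_u$ are concurrent and partition $[T]$. The intervals that share a value of $j$ are disjoint, so $\sum_u\eta_u\le(M+1)\ln k$. By Cauchy–Schwarz,

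$$\sum_t\delta_t\le2+2L\sum_u|K_u|\sqrt{2\eta_u}\le2+2L\Lambda\sqrt{2(M+1)\ln k}.\qquad\square$$

For $i\ge1$, let $J^i_t(V)$ be the mutual information, given $\mathcal G^i_t$, between $Y$ and the record that a probe $(t,i-1)$ with a fresh seed would produce. This number is defined whether or not that probe is in $V$. It depends only on the probes of $V$ with round less than $t$ and layer less than $i$. The chain rule along the filtration $(\mathcal G^i_t)_t$ gives

$$\sum_{t:\,(t,i-1)\in V}J^i_t(V)\le\ln k. \tag{4}$$

**Lemma 4.** *Let $i\ge1$, let $e$ be a seed independent of $f$ and $\mathcal G^i_t$ jointly, and let $x_s=\mathrm{draw}(e,p^i_s)$ for $s\le t$. Then*

$$\mathbb E\big[f_t(x)-\ell_t(Y)\big]\le\delta^i_t+\delta^{i-1}_t+\sqrt{kJ^i_t(V)/2}.$$

*Proof.* If $e$ is steady for $(t,i)$ then $f_t(x)=\ell_t(x_t)$. So the left side is at most $\delta^i_t+\mathbb E[\ell_t(x_t)-\ell_t(Y)]$. Write $\mathcal G=\mathcal G^i_t$, $p=p^i_t$, and $p'=p^{i-1}_t$. Define

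$$\Delta(y)=\mathbb E[\ell_t(y)\mid\mathcal G]-\mathbb E[\ell_t(y)\mid\mathcal G,Y=y]\in[-1,1],$$

with $\Delta(y)=0$ if $p(y)=0$. Then $\mathbb E[\ell_t(x_t)-\ell_t(Y)\mid\mathcal G]=\sum_yp(y)\Delta(y)$.

Let $r(y)$ be the probability, given $\mathcal G^{i-1}_t$, that a fresh seed is steady at $y$ for $(t,i-1)$. Since $t\in I_t$, we have $r\le p'$. Since $\mathcal G^{i-1}_t\subseteq\mathcal G$,

$$\mathbb E\big[p(y)\mid\mathcal G^{i-1}_t\big]=p'(y). \tag{5}$$

In particular, we may restrict all sums to actions with $p'(y)>0$. Cauchy–Schwarz and $r\le p'$ give

$$\sum_yp\Delta\ \le\ \sum_yp\Big(1-\frac r{p'}\Big)+\Big(\sum_y\frac p{p'}\Big)^{1/2}\Big(\sum_yr\,p\,\Delta^2\Big)^{1/2}.$$

By Eq. (5), the first sum on the right has expectation $\delta^{i-1}_t$, and the second has expectation at most $k$. Given $\mathcal G$, the fresh probe reveals $\ell_t(y)$ with probability $r(y)$, independently of $f$. By Pinsker's inequality, the information that $\ell_t(y)$ carries about $Y$ is at least $2p(y)\Delta(y)^2$. The third sum therefore has expectation at most $J^i_t(V)/2$. Another application of Cauchy–Schwarz finishes the proof. $\square$

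It remains to find room for the probes. We do so by repeatedly removing the rounds that are cheapest to isolate.

**Theorem 3.** *For every memory pattern, of any width, $R^*(N)=O(L^3\Lambda+L^2\Xi)$.*

*Proof.* *The clusters.* Let $R=2\Xi$, which is positive, and let $A_1=[T]$. As long as $|A_j|\ge2R$, put $\epsilon_j=R/|A_j|$ and let the *cluster* $C_j$ attain $\kappa(A_j,\epsilon_j)$. Then put

$$B_j=\{t\in A_j:N_t\subseteq C_j\},\qquad A_{j+1}=A_j\setminus B_j,\qquad\pi_j=\frac k{\epsilon_jR}.$$

Each $B_j$ is nonempty, so the process stops, with fewer than $2R$ rounds left over. Because $\epsilon_j|A_j|>\Xi$, the definition of $\Xi$ forces $\partial(C_j)+\epsilon_j|B_j|\le\epsilon_j^2R/k$. Consequently

$$\pi_j|B_j|\le1,\qquad\pi_j\,\partial(C_j)\le\epsilon_j,\qquad\sum_j\epsilon_j|B_j|=R\sum_j\frac{|B_j|}{|A_j|}\le R(1+\ln T). \tag{6}$$

The numbers $\pi_j$ are decreasing. Also, by construction,

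$$t\in B_j\ \text{ and }\ j'<j\quad\Longrightarrow\quad N_t\not\subseteq C_{j'}. \tag{7}$$

*The player.* Before the game, draw independent variables $Z_j$. For each $t\in B_j$ and $0\le i<M$, let $Z_j=(t,i)$ with probability $\pi_j2^{i-M}$; in this case $C_j$ is *active* with layer $i$. With the remaining probability $C_j$ is *idle*. Append a final cluster $[T]$, which is always active, has layer $M$, and has no probe.

Each round is *controlled* by the first active cluster that contains it. The schedule $V$ consists of the pairs $Z_j=(t,i)$ for which $C_j$ controls all of $N_t$. Each active cluster receives an independent seed, which also serves as the seed of its probe. On round $s$ the player chooses $\mathrm{draw}(e,p^i_s)$, where $e$ and $i$ are the seed and layer of the controlling cluster.

If the seed of a probe $(t,i)\in V$ is steady at $y$, then $y$ is played on all of $N_t$ and the observed loss is $\ell_t(y)$. The player can therefore compute every record. He discards all other feedback. Conditioned on $Z=(Z_j)$, the posteriors are exactly those defined above for the schedule $V$.

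*Conflicts are rare.* Call a round $t\in B_j$ *good* if

- (a) no active cluster splits $t$, and
- (b) there is no $j'>j$ with $Z_{j'}=(s,i)$ such that $C_j$ splits $s$.

Since $C_j$ does not split $t$, this event does not depend on $Z_j$. Cluster $C_j$ is active with probability at most $\pi_j|B_j|$, so the expected number of rounds that violate (a) is at most $\sum_j\pi_j|B_j|\partial(C_j)$. Since $\pi_{j'}\le\pi_j$ for $j'>j$, a round in $B_j$ violates (b) with probability at most $\pi_j\partial(C_j)$. By Eq. (6), the expected number of rounds that are left over or not good is $O(LR)$. We charge each of them a regret of $1$.

*Good rounds.* Let $t\in B_j$ be good. By (a), a single cluster controls all of $N_t$. Denote its layer by $\iota_t$. Let $V_{-j}$ be the schedule that results if $C_j$ is made idle. We need two observations.

1. If $C_j$ is active, it controls $N_t$. Indeed, an earlier active cluster does not split $t$, by (a), and does not contain $N_t$, by Eq. (7).
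2. The schedules $V$ and $V_{-j}$ differ at most in the probe $Z_j$. Indeed, $C_j$ has no effect on the probes of earlier clusters. If a later cluster has $Z_{j'}=(s,i)$, then $C_j$ is disjoint from $N_s$, by (b) and Eq. (7).

The controller of $\min N_t$ is determined by the set of active clusters. Given this set, an active cluster other than the final one has layer $i<M$ with probability $2^{i-M}/(1-2^{-M})$. Hence

$$\Pr(t\text{ good},\ \iota_t=i)\le2^{i+1-M}\qquad(0\le i\le M). \tag{8}$$

In particular, good rounds with $\iota_t=0$ contribute at most $2$ to the expected regret.

Now condition on a value of $Z$ for which $t$ is good and $\iota_t=i\ge1$. The records in layers below $i$ are functions of $f$ and of the seeds in those layers. The controlling seed is independent of all of these, so Lemma 4 bounds the regret of round $t$. By Lemma 3, the $\delta$ terms sum to $O(L^3\Lambda)$ over all rounds and layers.

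To sum the information terms, define $\bar J^i_t=\mathbb E[\mathbf 1\{t\text{ good}\}J^i_t(V_{-j})]$ for $t\in B_j$. Suppose that $t$ is good and $\iota_t=i$. By observation 1, $C_j$ is idle or has layer $i$. By observation 2, $J^i_t(V)=J^i_t(V_{-j})$. So Eq. (8) and Cauchy–Schwarz give

$$\mathbb E\Big[\mathbf 1\{t\text{ good},\iota_t=i\}\sqrt{kJ^i_t(V)/2}\Big]\le\sqrt{k\,2^{i-M}\bar J^i_t}. \tag{9}$$

Suppose instead that $t$ is good and $Z_j=(t,i-1)$. The same observations show that $(t,i-1)\in V$, and again that $J^i_t(V)=J^i_t(V_{-j})$. Neither $V_{-j}$ nor the event that $t$ is good depends on $Z_j$. Taking expectations in Eq. (4) therefore gives

$$\sum_j\sum_{t\in B_j}\pi_j\,2^{i-1-M}\bar J^i_t\le\ln k.$$

By Cauchy–Schwarz and Eq. (6), the sum over $t$ of the right side of Eq. (9) is at most

$$\Big(2\ln k\sum_j\frac{k|B_j|}{\pi_j}\Big)^{1/2}=\Big(2R\ln k\sum_j\epsilon_j|B_j|\Big)^{1/2}=O(LR).$$

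Summing over the $M$ layers gives $O(L^2R)$. The total is $O(L^3\Lambda+L^2\Xi)$, which also completes the proof of Thm. 1. $\square$

## 3. Applying the Result

Thm. 1 reduces the analysis of an adversary to a cut computation. In this section we assume that $k\le T$. We also use the fact that shrinking the sets $N_t$ cannot increase $R^*$.

We begin by showing that the $T^{2/3}$ rate of switching costs is a consequence of connectivity alone. Call a pattern *connected* if every nonempty proper subset of $[T]$ splits some round.

**Corollary 1** (Connected patterns). *Let $N$ be connected, with width $O(1)$, and suppose that each round belongs to $O(1)$ of the sets $N_t$. Then*

$$R^*(N)=\tilde\Theta\big(\Lambda+k^{1/3}T^{2/3}\big).$$

*In particular, the seasonal pattern $N_t=\{t,t-1,t-d\}\cap[T]$, with $1\le d\le T/2$, has $R^*(N)=\tilde\Theta(\sqrt{dT}+k^{1/3}T^{2/3})$.*

*Proof.* Taking $C=N_t$ for some $t\in A$ shows that $\kappa(A,\epsilon)=O(1)$, so $\Xi=O(k^{1/3}T^{2/3})$. Connectivity gives $\kappa([T],\epsilon)\ge\min\{1,\epsilon T\}$, and $\epsilon=\frac12(k/T)^{1/3}$ gives the matching bound. In the seasonal pattern, concurrent sets have size at most $d+1$, and any $d$ consecutive rounds after round $d$ are concurrent. So $\Lambda=\Theta(\sqrt{dT})$. $\square$

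For constant $k$ and $d=T^{1/3}$, the true rate is $T^{2/3}$, while the window bound is $T^{7/9}$.

Next, suppose that each round belongs to one of several users, whose visits are interleaved arbitrarily.

**Corollary 2** (Returning users). *Suppose that every user makes $n$ visits. If $N_t$ consists of $t$ and the same user's previous visit, when there is one, then*

$$R^*(N)=\tilde\Theta\Big(\Lambda+\min\big\{\sqrt{knT},\ k^{1/3}T^{2/3}\big\}\Big).$$

*If $N_t$ consists of all of that user's visits up to round $t$, then $R^*(N)=\tilde\Theta(\Lambda+\min\{\sqrt{knT},T\})$.*

*Proof.* In both cases, letting $C$ be the visits of one user gives $\kappa(A,\epsilon)\le\epsilon n$, so $\Xi\le\min\{\sqrt{knT},T\}$. In the first case, $C=N_t$ also gives $\Xi=O(k^{1/3}T^{2/3})$. Conversely, $\kappa([T],\epsilon)\ge\min\{1,\epsilon n\}$, and we take $\epsilon=\frac12\min\{\sqrt{kn/T},(k/T)^{1/3}\}$.

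In the second case, shrink $N_t$ to the user's first visit. The new pattern has width $1$, the same overlap, and $\kappa([T],\epsilon)\ge\epsilon n$. Take $\epsilon=\frac12\min\{\sqrt{kn/T},1\}$. $\square$

Finally, two well-placed actions can be as harmful as an entire window.

**Corollary 3** (Periodic inspections). *Let $2kd\le T$. For $t\ge2d$, let $N_t$ consist of the two largest multiples of $d$ that are at most $t$, and for $t<2d$ let $N_t=\{t\}$. Then*

$$R^*(N)=\tilde\Theta\big((kd)^{1/3}T^{2/3}\big).$$

*Proof.* The pattern fits in a window of length $2d$, so mini-batching gives the upper bound. Let $A$ be the union of the blocks $\{jd,\ldots,jd+d-1\}\subseteq[T]$ with $j\ge2$. Then $|A|\ge T/4$. A set $C$ with $n_A(C)\ge1$ either splits all the rounds of some block or has $n_A(C)=|A|$. Thus $\kappa(A,\epsilon)\ge\min\{d,\epsilon|A|\}$, and we take $\epsilon=\frac12(kd/T)^{1/3}$. $\square$

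## 4. Extensions

### 4.1. Unbounded Width

The factor $w^{1/3}$ in Thm. 1 cannot be improved. Let $k=2$ and $T=w^2$, and divide the rounds into $w$ blocks of length $w$. Let the last round of each block remember the whole block, and let $N_t=\{t\}$ on the set $A$ of all other rounds. Ignoring the $w$ special rounds gives $R^*(N)=O(\sqrt T)$. On the other hand, $\kappa(A,\epsilon)\ge\min\{1,\epsilon(w-1)\}$, so $\Xi=\Omega(T^{2/3})=\Omega(w^{1/3}\sqrt T)$.

Whether learning is possible at all has a simple answer for every width. Let $\omega$ be the size of the largest concurrent set.

**Theorem 4.** *Every pattern satisfies $\omega/3\le R^*(N)\le O((\omega k\ln k)^{1/3}T^{2/3})$. For fixed $k$, a sequence of patterns therefore admits sublinear policy regret if and only if $\omega=o(T)$.*

*Proof.* The lower bound follows from Lemma 1, since $\Lambda\ge\omega$. For the upper bound we may assume that $\omega k\ln k\le T$. We adapt the known-memory algorithm of Arora et al. (2012). Run EXP3 (Auer et al., 2002) on batches of length $\tau$, and omit from its feedback each round whose span crosses a batch boundary. At most $\omega$ rounds are omitted per boundary, and the remaining losses depend only on the action of their own batch. The policy regret is $O(\tau\sqrt{\lceil T/\tau\rceil k\ln k})+\omega T/\tau$. Take $\tau=\lceil(\omega^2T/(k\ln k))^{1/3}\rceil$. $\square$

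### 4.2. Computing the Rate

Although $\Lambda$ and $\Xi$ range over exponentially many sets, $R^*(N)$ can be approximated in polynomial time within a factor of $w^{1/3}L^{O(1)}$.

The function $\partial(C)+\epsilon n_A(C)$ is submodular, because a round $t\in A$ contributes $(1-\epsilon)\mathbf 1\{C\text{ splits }t\}+\epsilon\mathbf 1\{C\text{ meets }N_t\}$ and any other round contributes $\mathbf 1\{C\text{ splits }t\}$. We can therefore compute $\kappa$ by minimizing over the supersets of each $N_t$ with $t\in A$.

Run the cluster construction of Thm. 3 for $R=1,2,4,\ldots$, and stop at the first $R$ for which every step satisfies $\kappa(A_j,\epsilon_j)\le\epsilon_j^2R/k$. Let $\Lambda'\le\Lambda$ be the value of the partition $(K_u)$ from Lemma 3. The proof of Thm. 3 gives $R^*(N)=O(L^3\Lambda'+L^2R)$. If $R>1$, the failure at $R/2$ certifies that $\Xi\ge R/2$. By Thm. 1, $\Lambda'+R$ is the required approximation.

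## 5. Discussion

We determined, up to logarithmic factors, the minimax policy regret for every memory pattern of bounded width. There are only two sources of difficulty: commitments made before their losses are seen, and the price of a clean measurement. The linear lower bound for unrestricted adversaries is an instance of the first, and the $T^{2/3}$ bound for switching costs is an instance of the second.

Three questions remain. We do not have an efficient algorithm that attains the upper bound. For patterns of polynomial width, the example in Sec. 4.1 shows that an exact rate requires a different formula. Finally, our player knows the pattern in advance, and we do not know the rate when it is revealed gradually, as happens when users arrive unannounced.
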